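\documentclass[11pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Id}{\mathrm{Id}}

\title{A short convergence proof for the generalized basis pursuit denoising algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Loris and Verhoeven on the convergence of their explicit algorithm for constrained total variation-like reconstruction. The iteration depends on two of its four variables only through one linear combination. In terms of this combination each step is an extragradient step, whose error is a linear function of a single residual. Convergence then follows from the monotonicity of two projections and one expansion of squares. The whole parameter range of the original theorem is covered. The condition on the data that the original statement leaves implicit is also identified.
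\end{abstract}

\section{Introduction}

This note has one goal: to simplify the proof of Theorem~1 of \citet{LV2012}. That theorem concerns an iterative algorithm for the problem
\begin{equation}
\min_{\|Ku-y\|\leq\epsilon}\|Au\|_1 .\label{problem}
\end{equation}
Here $K$ and $A$ are real matrices, $y$ is a data vector and $\epsilon\geq0$. The norm $\|a\|_1=\sum_i\|a_i\|$ is the sum of the Euclidean lengths of the blocks of $a$. When $A$ is a discrete gradient, $\|Au\|_1$ is the total variation of \citet{ROF1992}.

The algorithm updates a model $u$, an approximation $z$ of $Ku$, and two dual variables. It has a relaxation parameter $\theta$, and the theorem asserts convergence for $\|K\|<1$, $\|A\|<1$ and $0<\theta\leq1$. The original proof derives an estimate for each of the four variables and adds them so that the cross terms cancel.

The proof below starts from the observation that a step of the algorithm uses the old values of $u$ and $z$ only through
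\begin{equation}
g=u-K^T(Ku-z).\label{gdef}
\end{equation}
We therefore measure the error of $g$ instead of the errors of $u$ and $z$. The matrix $K$ then disappears from the metric, and the roles of $K$ and $\theta$ reduce to the scalar inequality $\theta\|K\|^2+(1-\theta)^2<1$. No convergence theorem and no lemma of \citet{LV2012} is invoked.

Section~\ref{algsection} recalls the algorithm and discusses earlier analyses. Section~\ref{proofsection} gives the proof.

\section{Algorithm for the constrained problem}
\label{algsection}

All spaces are finite dimensional, and matrix norms are spectral norms. Fix $\mu>0$. Let $P$ and $Q$ be the Euclidean projections on the sets
\[
W=\{w:\|w_i\|\leq\mu\ \text{for all}\ i\}\qquad\text{and}\qquad C=\{z:\|z-y\|\leq\epsilon\},
\]
respectively, and put $T=\Id-Q$. With the step sizes absorbed by rescaling, as in the original theorem, the generalized basis pursuit denoising algorithm of \citet{LV2012} reads
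\begin{equation}
\left\{
\begin{array}{lcl}
\bar u^{n+1}&=&u^n-K^T(v^n+Ku^n-z^n)-A^Tw^n\\
w^{n+1}&=&P(w^n+A\bar u^{n+1})\\
u^{n+1}&=&u^n-K^T(v^n+Ku^n-z^n)-A^Tw^{n+1}\\
z^{n+1}&=&Q(Ku^{n+1}+v^n)\\
v^{n+1}&=&v^n+\theta(Ku^{n+1}-z^{n+1}).
\end{array}
\right.\label{alg}
\end{equation}
No restriction is placed on $(u^0,w^0,z^0,v^0)$.

The original convergence proof builds on \citet{LV2011} and \citet{ZBO2011}. It applies a projection inequality eight times to obtain a Lyapunov function of four variables, and then shows separately that the increments of $v$ and of $z$ tend to zero.

Iteration (\ref{alg}) is also related to the alternating direction method of multipliers (ADMM). For $\theta=1$ it is ADMM for the dual problem with both blocks linearized, and (\ref{gdef}) is the multiplier of that scheme. \citet{CKCH2023} analyze such schemes as preconditioned proximal point methods. Their relaxation acts on all variables together, whereas $\theta$ in (\ref{alg}) acts on $v$ alone.

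Closest in method to this note are \citet{MS2013} and \citet{GMM2016}. They treat ADMM and proximal ADMM, with a multiplier step $\theta$, in the hybrid proximal extragradient framework of \citet{SS1999}. The analysis of \citet{GMM2016}, which is aimed at complexity bounds and allows $\theta$ up to the golden ratio, keeps both primal blocks in the metric and adds an auxiliary sequence to the error criterion. With the variable (\ref{gdef}) neither is needed here, and the error criterion is checked in one line.

Our argument works whenever $\theta+\|K\|^2<2$. A condition of this form was obtained by \citet{YZ2011} for $\ell_1$ problems with $A=\Id$. For equality constraints and $\|K\|<1$, the range $0<\theta<2$ is treated by \citet{LV2013}. The wider range is only a by-product of the proof, and it is not claimed to be sharp.

\section{Proof of convergence of algorithm (\ref{alg})}
\label{proofsection}

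We say that a triple $(u,w,v)$ \emph{has defect} $(a,b,c)$ if
\begin{equation}
A^Tw+K^Tv=a,\qquad w=P(w+Au+b),\qquad v=T(v+Ku+c).\label{vareq}
\end{equation}
With zero defect these are the variational equations of problem (\ref{problem}), and we then call the triple a \emph{saddle point}. In that case the third equation says $Ku=Q(Ku+v)$. For $\theta>0$ the fixed points $(u,w,z,v)$ of (\ref{alg}) are thus exactly the saddle points, completed by $z=Ku$.

The first lemma is standard convex analysis and does not involve the iteration.

\begin{lemma}\label{saddlelemma}
If $(u,w,v)$ is a saddle point, then $u$ solves problem (\ref{problem}). A saddle point exists if
\begin{equation}
\|Ku_0-y\|<\epsilon\quad\text{or}\quad Ku_0=y\qquad\text{for some }u_0.\label{cq}
\end{equation}
\end{lemma}
\begin{proof}
Let $H=\mu\|\cdot\|_1$, which is the support function of $W$, and let $J$ be the indicator function of $C$. With zero defect, the last two equations of (\ref{vareq}) mean $w\in\partial H(Au)$ and $v\in\partial J(Ku)$. So $u$ is part of a saddle point if and only if $0\in A^T\partial H(Au)+K^T\partial J(Ku)$. This set is contained in $\partial(H\circ A+J\circ K)(u)$, which gives the first claim.

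Assume (\ref{cq}). The pairs $(Au,Ku)$ form a linear subspace, so those with $Ku\in C$ and $\|Au\|_1\leq\|Au_0\|_1$ form a non-empty compact set. Hence (\ref{problem}) has a minimizer. For proper convex functions one has $\partial(f+h)=\partial f+\partial h$ if $f$ is finite everywhere, and $\partial(h\circ L)(u)=L^T\partial h(Lu)$ if the range of the matrix $L$ meets the relative interior of the domain of $h$ \citep[Theorems~23.8 and~23.9]{Rock1970}. As $H$ is finite, and (\ref{cq}) says that the range of $K$ meets the relative interior of $C$, the above inclusion is an equality. The minimizer is therefore part of a saddle point.
\end{proof}

\begin{lemma}\label{monlemma}
If $Y$ has defect $D$ and $\hat X$ is a saddle point, then $\langle Y-\hat X,D\rangle\geq0$.
\end{lemma}
\begin{proof}
The projection $R$ on a closed convex set satisfies $\langle Rs-Rt,s-Rs\rangle\geq0$ for all $s,t$. Exchanging $s$ and $t$ and adding gives
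\begin{equation}
\langle Rs-Rt,\,(s-Rs)-(t-Rt)\rangle\geq0.\label{firm}
\end{equation}
This is unchanged when $R$ is replaced by $\Id-R$, so it holds for both $P$ and $T$. Write $Y=(u,w,v)$, $D=(a,b,c)$ and $\hat X=(\hat u,\hat w,\hat v)$. Then (\ref{vareq}) and (\ref{firm}) give
\[
\langle w-\hat w,\,A(u-\hat u)+b\rangle\geq0,\qquad
\langle v-\hat v,\,K(u-\hat u)+c\rangle\geq0 .
\]
Add these and use $A^T(w-\hat w)+K^T(v-\hat v)=a$.
\end{proof}

In the next proof, the weight $\Id-AA^T$ is taken from \citet{LV2011,LV2012}. The passage from the relative error bound (\ref{error}) to convergence is the argument of \citet{SS1999}, written out in full.

\begin{theorem}\label{theorem}
Let $\|A\|<1$, $\theta>0$ and $\theta+\|K\|^2<2$; the last two conditions hold in particular if $\|K\|<1$ and $0<\theta\leq1$. Suppose that iteration (\ref{alg}) has a fixed point, as it does under (\ref{cq}). Then, from every starting point, $(u^n,w^n,z^n,v^n)$ converges to a fixed point, and $\lim u^n$ solves problem (\ref{problem}).
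\end{theorem}
\begin{proof}
Put $r^n=Ku^n-z^n$, $g^n=u^n-K^Tr^n$ and $p^n=v^n+r^{n+1}$, and define
\[
X^n=(g^n,w^n,v^n),\qquad Y^n=(u^{n+1},w^{n+1},p^n).
\]
The matrix $M=\mathrm{diag}(\Id,\ \Id-AA^T,\ \theta^{-1}\Id)$ is positive definite. Write $\|X\|_M^2=\langle X,MX\rangle$.

Since $\bar u^{n+1}=u^{n+1}-A^T(w^n-w^{n+1})$ and $v^{n+1}-v^n=\theta r^{n+1}$, the third, second and fourth lines of (\ref{alg}) become, in this order,
\[
\begin{array}{l}
A^Tw^{n+1}+K^Tp^n=g^n-g^{n+1},\\[1mm]
w^{n+1}=P\big(w^{n+1}+Au^{n+1}+(\Id-AA^T)(w^n-w^{n+1})\big),\\[1mm]
p^n=T(v^n+Ku^{n+1})=T\big(p^n+Ku^{n+1}+\theta^{-1}(v^n-v^{n+1})\big).
\end{array}
\]
That is, $Y^n$ has defect $M(X^n-X^{n+1})$.

Next, $X^{n+1}-Y^n=(-K^Tr^{n+1},\,0,\,(\theta-1)r^{n+1})$, while the last component of $X^n-Y^n$ is $-r^{n+1}$. Hence
\begin{equation}
\|X^{n+1}-Y^n\|_M^2\leq\sigma\,\theta^{-1}\|r^{n+1}\|^2\leq\sigma\,\|X^n-Y^n\|_M^2,\label{error}
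\end{equation}
where $\sigma=\theta\|K\|^2+(1-\theta)^2=1-\theta(2-\theta-\|K\|^2)<1$.

Let $\hat X$ be any saddle point. Expanding both squares around $Y^n$, and using (\ref{error}) and Lemma~\ref{monlemma}, we get
\begin{equation}
\begin{aligned}
&\|X^n-\hat X\|_M^2-\|X^{n+1}-\hat X\|_M^2\\
&\quad=\|X^n-Y^n\|_M^2-\|X^{n+1}-Y^n\|_M^2+2\langle Y^n-\hat X,M(X^n-X^{n+1})\rangle\\
&\quad\geq(1-\sigma)\|X^n-Y^n\|_M^2 .
\end{aligned}\label{fejer}
\end{equation}

So $\|X^n-\hat X\|_M$ is non-increasing, $(X^n)$ is bounded, and $X^n-Y^n\to0$. By (\ref{error}) also $X^{n+1}-Y^n\to0$, so the defects $M(X^n-X^{n+1})$ tend to zero. Let $X^\dagger=(u^\dagger,w^\dagger,v^\dagger)$ be a cluster point of $(X^n)$, and hence of $(Y^n)$. As $P$ and $T$ are continuous, (\ref{vareq}) shows that $X^\dagger$ is a saddle point. By (\ref{fejer}) with $\hat X=X^\dagger$, the sequence $\|X^n-X^\dagger\|_M$ is non-increasing. It has a subsequence tending to zero, so $X^n\to X^\dagger$ and $Y^n\to X^\dagger$.

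Thus $(u^n,w^n,v^n)\to X^\dagger$ and $z^n\to Q(Ku^\dagger+v^\dagger)=Ku^\dagger$. The limit is a fixed point, and $u^\dagger$ solves (\ref{problem}) by Lemma~\ref{saddlelemma}.
\end{proof}

The existence of a fixed point is necessary for the conclusion, so Theorem~\ref{theorem} proves the assertion of \citet{LV2012} for all data for which that assertion is true. The original statement omits this hypothesis, and its proof infers a fixed point from the existence of a minimizer. Lemma~\ref{saddlelemma} justifies the inference for every feasible problem except those with $\epsilon=\min_u\|Ku-y\|>0$.

In that remaining case the inference can fail. Take $u\in\mathbb{R}$, $Au=u/2$, $Ku=(u/2,0)$, $y=(1,1)$ and $\epsilon=1$. The only feasible point is $u=2$. A saddle point would have $w=\mu$ and $v=(0,-t)$ with $t\geq0$, and then $A^Tw+K^Tv=\mu/2\neq0$. So this problem has a minimizer, but (\ref{alg}) has no fixed point.

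The proof also covers the extension to $\min_u H(Au)+J(Ku)$ indicated by \citet{LV2012}, for proper lower semicontinuous convex functions $H$ and $J$. One takes $P=\mathrm{prox}_{H^*}$ and $Q=\mathrm{prox}_J$. Proximity operators are continuous and satisfy (\ref{firm}), and the convergence argument uses no other property of $P$ and $Q$. A saddle point again satisfies $w\in\partial H(Au)$ and $v\in\partial J(Ku)$. Hence, whenever a fixed point exists, the iteration converges and $\lim u^n$ is a minimizer.

\section{Conclusions}

In the variables $(g,w,v)$, a step of algorithm (\ref{alg}) produces a point that satisfies the variational equations up to a defect, and then moves by $-M^{-1}$ times that defect. The distance between this point and the new iterate is controlled by the residual $Ku-z$ alone. These two facts give inequality (\ref{fejer}), which replaces the four coupled estimates of the original proof and treats all $0<\theta\leq1$ at once.

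\end{document}
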